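# Detecting weighted hidden cliques with unknown distributions: lower bounds for circuits and low-degree statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weighted hidden clique problem, the edges of a complete graph on $n$ vertices carry independent weights with distribution $P$, except possibly those inside a random set of $k$ vertices, which have distribution $Q\ne P$. If $P$ and $Q$ are known and mutually singular, then $k=2$ suffices for detection. We study how large $k$ must be when $Q$ is unknown.

Let $P$ be uniform on $[0,1]$, and let the distribution function of $Q$ have Hölder exponent $h>0$. We hide $Q$ by randomly rearranging dyadic intervals, which changes neither $h$ nor the optimal risk. Almost surely, bounded-depth circuits of polynomial size then fail for $k\le n^{h-\epsilon}$, and statistics of bounded degree fail to separate the hypotheses for $k\le n^{\min(h,1/2)-\epsilon}$. Both statements remain true given $n^{o(1)}$ bits of arbitrary information about the hidden distribution.

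Both exponents are optimal when the lower limit defining $h$ is a limit. In that case, a single distribution-free procedure detects and recovers cliques of size $n^\kappa$ in time $O(n^3)$, for every $\min(h,1/2)<\kappa<1$.

## 1 Introduction

The hidden clique problem of Jerrum [12] and Kučera [13] asks whether a clique on $k$ vertices has been planted in an Erdős–Rényi graph. Exhaustive search answers this for $k$ of order $\log n$, while known polynomial-time methods need $k$ of order $\sqrt n$ [1]. Chatterjee et al. [6] study a version with real edge weights, drawn from $Q$ inside the clique and from $P$ elsewhere. They ask about the statistical-computational gap in this model, and about recovery when the distributions are partly or entirely unknown.

For unknown distributions, [6, Theorem 3.7] proposes a polynomial-time scan over intervals. It is meant to succeed whenever $Q$ is not absolutely continuous with respect to $P$, provided $k\to\infty$ and $k\le n/2$. The analysis starts from an interval $I$ with $P(I)=0<Q(I)$. Such an interval need not exist: there is none if $P$ is uniform and $Q$ is the Cantor distribution.

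In this work, we ask whether a better test could do without that interval. For two standard classes of efficient tests, the answer is that intervals govern the problem. The required clique size is determined by how much $Q$-mass an interval of small $P$-mass can hold, measured by an exponent $h\in[0,1]$. We call a pair *regular* if the lower limit defining $h$ is a limit. We prove the following.

- **No information.** For regular pairs $P\neq Q$ with $P$ atomless, one comparison-based procedure detects and exactly recovers the clique when $k=\lfloor n^\kappa\rfloor$ and $\min(h,1/2)<\kappa<1$.
- **Partial information.** Let $P$ be uniform, and suppose that $Q$ is known up to a random dyadic rearrangement, about which we are given $n^{o(1)}$ bits. Polynomial-size circuits of bounded depth fail for $\kappa<h$. Statistics of bounded degree fail for $\kappa<\min(h,1/2)$. For regular pairs, both exponents are attained within the respective classes.
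- **Information versus computation.** In the same setting, with $b$ bits and $\log n\le b\le n^{o(1)}$, bounded-depth circuits need size $n^{\Omega(\log n/\log b)}$ when $\kappa<h$. Arbitrary tests need $k=\Omega(\log n/\log b)$ when $h>0$. A Cantor-type distribution attains both bounds.

Every $h\in(0,1]$ occurs for a mutually singular pair. Thus not knowing $Q$ can raise the clique size that these circuits require from $2$ to $n^{1-o(1)}$.

Section 2 discusses earlier work. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions. The Appendix collects the known facts that we use.

We write $E$ for the edge set of the complete graph on $[n]$, and $E(S)$ for the edges inside $S\subseteq[n]$. For $H\subseteq E$, the set of endpoints of its edges is $V(H)$, and $v(H)=|V(H)|$. The restriction of an array $x$ to $H$ is $x_H$. Logarithms are natural unless a base is shown.

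## 2 Related work

Computational lower bounds for general weights have mainly concerned known distributions with a well-behaved likelihood ratio. Brennan, Bresler, and Huleihel [5] give reductions from planted clique under tail conditions on the log-likelihood ratio. Kunisky [14] proves universality results for statistics of low coordinate degree, which is the notion of degree used here. Choi, Patil, and Rinaldo [8] transfer low-degree bounds between exponential families by matching $\chi^2$-divergences. These results do not cover singular pairs, which are trivial to test when known. For unknown distributions, Arias-Castro and Liu [2] study permutation and rank scans and show that they lose little in exponential families.

The closest threshold to ours is the log-density threshold of Bhaskara et al. [4] for planted dense subgraphs. Dhawan, Mao, and Wein [11] prove the matching low-degree lower bound. If we keep only the edges with weight in an interval $I$, we get such a problem, with log-density threshold $\kappa=\log Q(I)/\log P(I)$. Our lower bound says that using all the weights jointly, with side information, does not improve on the exponent available from the best intervals. As in [3, 11], the proof removes a rare event before bounding a second moment.

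The circuit argument adapts Rossman's method for the clique problem [17]. Chen and Flum [7] show that polynomial-size circuits of bounded depth cannot detect ordinary planted cliques of size $n^{1-\epsilon}$. The device of tracking how many vertices a monomial touches also appears in Chukhin [9]. We use Tal's Fourier tail bound [18].

Our random rearrangement is Owen's nested scrambling [16]. We handle side information by taking high moments, in the spirit of the multi-instance method from cryptography; see Chung, Guo, Liu, and Qian [10]. The step that connects these tools to the weighted problem is Lemma 4.1, which bounds the joint density of a sample from a scrambled, possibly singular, distribution.

## 3 Problem setting and main results

We observe $X=(X_e)_{e\in E}$. Under $\mathbb P_0$, its entries are independent with law $P$. Under $\mathbb P_1$, a set $S$ of $k\ge2$ vertices is drawn uniformly. Given $S$, the entries are independent, with law $Q$ on $E(S)$ and law $P$ elsewhere. The risk of a $\{0,1\}$-valued test is
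$$R(T)=\mathbb P_0(T=1)+\mathbb P_1(T=0).$$
The distributions do not depend on $n$.

When $P$ has no atoms, define
$$\omega(\delta)=\sup\{Q(I): I\text{ an interval},\ P(I)\le\delta\},\qquad h=\liminf_{\delta\to0}\frac{\log\omega(\delta)}{\log\delta}\in[0,1].$$
The pair is *regular* if this lower limit is a limit. If $P$ is uniform on $[0,1]$ and $Q$ is supported there, then $h$ is the supremum of the Hölder exponents of the distribution function of $Q$.

### 3.1 No information of $P$ and $Q$

We compare each vertex with vertex $1$. For $v\ne1$ and an interval $I$, let
$$N_v(I)=\#\{w\notin\{1,v\}:X_{vw}\in I\},\qquad N'_v(I)=\#\{w\notin\{1,v\}:X_{1w}\in I\}.$$
Let $\widehat S$ consist of the vertices $v\ne1$ for which some interval satisfies
$$N_v(I)-N'_v(I)>3\sqrt{\big(N_v(I)+N'_v(I)\big)\log n}.\tag{1}$$
The test $T_{\rm int}$ rejects the null hypothesis if $\widehat S\neq\emptyset$. It uses none of $P$, $Q$, and $k$. Sorting and prefix sums compute it in $O(n^3)$ operations.

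**Theorem 3.1.** *For arbitrary $P$ and $Q$, we have $\mathbb P_0(\widehat S\ne\emptyset)\le2n^{-3/2}$. If some interval $I$ satisfies*
$$(k-1)\big(Q(I)-P(I)\big)\ge160\log n+18\sqrt{nP(I)\log n},\tag{2}$$
*then $\mathbb P_1(\widehat S\ne S)\le k/n+4n^{-3/2}$.*

**Corollary 3.2.** *Let $P$ have no atoms, let $Q\ne P$, and let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. Suppose that $\kappa>1/2$, or that the pair is regular and $\kappa>h$. Then $R(T_{\rm int})\to0$ and $\mathbb P_1(\widehat S=S)\to1$. Without regularity, $\kappa>h$ gives the same conclusions along a subsequence.*

### 3.2 Partial information of $P$ and $Q$

Throughout this subsection, $P$ is uniform on $[0,1]$ and $Q$ is a distribution on $[0,1]$ with $h>0$. In particular, $Q$ has no atoms, so we may identify numbers with their binary expansions.

A *rearrangement* is a family of bits $\sigma=(\sigma_w)$ indexed by finite binary words. It acts on digits by
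$$\sigma(x)_i=x_i\oplus\sigma_{x_1\cdots x_{i-1}}.$$
This map is invertible, preserves $P$, and permutes the dyadic intervals of each length. A *random* rearrangement has independent fair bits. Let $Q_\sigma$ be the image of $Q$. We write $\mathbb P_\sigma$ and $R_\sigma$ for the alternative and the risk corresponding to $(P,Q_\sigma)$.

All the pairs $(P,Q_\sigma)$ have the same optimal risk. They also share $h$ and regularity, because
$$\max_C Q(C)\le\omega(2^{-\ell})\le2\max_C Q(C),\tag{3}$$
where $C$ ranges over the dyadic intervals of length $2^{-\ell}$.

We model *$b$ bits of side information* by a list of at most $2^b$ tests or statistics. The list may depend on $n$, $k$, and $Q$, but not on $\sigma$. An adviser who knows $\sigma$ then selects a member. For example, the adviser could supply the mean of $Q_\sigma$ to $b$ binary places. A distribution-free test is a list with one member.

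We consider two classes of procedures.

A *circuit* has NOT gates and AND and OR gates of unbounded fan-in. Each input gate is an arbitrary measurable $\{0,1\}$-valued function of at most two weights. Comparisons, binary digits, and membership in any Borel set are therefore allowed. The size is the number of gates plus the number of wires.

A *statistic of degree at most $D$* is a function $f=\sum_{|H|\le D}\varphi_H(X_H)$ with positive null variance, where the $\varphi_H$ are bounded and measurable. Polynomials of degree $D$ in bounded transforms of the weights are examples. As is standard in the low-degree framework [3], we measure the performance of $f$ by
$$\operatorname{sep}_\sigma(f)=\frac{|\mathbb E_\sigma f-\mathbb E_0f|}{\operatorname{sd}_0f+\operatorname{sd}_\sigma f},$$
where sd denotes standard deviation.

The following is our main result.

**Theorem 3.3.** *Fix $0<\kappa<h$ and a depth $d$. There is $c>0$ with the following property. Let $k\le n^\kappa$, let $b=b_n$ be integers with $\log n\le b\le n^{o(1)}$, and put*
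$$t=\frac{\log n}{\log b}.$$
*For each $n$, fix a list with at most $2^b$ members. Then, for almost every $\sigma$ and all sufficiently large $n$:*

*(a) every circuit $T$ in the list of depth at most $d$ and size at most $n^{ct}$ has $R_\sigma(T)\ge1-n^{-c}$;*

*(b) if $\kappa<1/2$, every statistic $f$ in the list of degree at most $ct^2$ has $\operatorname{sep}_\sigma(f)\le n^{-c}$;*

*(c) if $k\le ct$, every test $T$ in the list, of any complexity, has $R_\sigma(T)\ge1-n^{-c}$.*

Since $t\to\infty$, the theorem covers all polynomial sizes and all bounded degrees. With no side information, or polylogarithmically many bits, we may take $t$ of order $\log n/\log\log n$. The hard distribution $Q_\sigma$ does not change with $n$.

For regular pairs, the exponents cannot be improved, even within the two classes.

**Proposition 3.4.** *Let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. The following procedures exist without side information.*

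*(a) If the pair is regular and $\kappa>h$, there are depth-two circuits of polynomial size with $R_\sigma\to0$, and statistics of bounded degree with $\operatorname{sep}_\sigma\to\infty$, for every $\sigma$.*

*(b) If $Q\ne P$ and $\kappa>1/2$, there are statistics of degree two with $\operatorname{sep}_\sigma\to\infty$ for every $\sigma$.*

The last result supplies singular examples. It also shows that the dependence on $b$ in Theorem 3.3(a) and (c) is optimal.

**Proposition 3.5.** *(a) For every $h\in(0,1]$, there is a $Q$, singular with respect to $P$, such that the pair is regular with exponent $h$.*

*(b) Let $Q$ be the law of a number whose odd binary digits are independent fair bits and whose even digits are zero. Then $h=1/2$. There is a constant $C$ such that, for $b$ and $t$ as in Theorem 3.3, for $k\ge Ct$ and large $n$, the following holds. Some list of at most $2^b$ depth-two circuits of size at most $n^{Ct}$ contains, for every $\sigma$, a member with $R_\sigma\le1/n$.*

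By Theorem 3.3(c), if $k=o(\log n/\log\log n)$, then every sequence of tests has risk tending to $1$ on some fixed singular pair. Hence the distribution-free assertion accompanying [6, Theorem 3.7] needs an additional hypothesis, such as the interval used in its proof. The conclusion of that theorem for the likelihood ratio test, which knows the pair, is unaffected.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Consider any $v\neq 1$ under the null hypothesis, or condition under the alternative on a set $S$ containing neither $1$ nor $v$. The weights $X_{vw}$ and $X_{1w}$, for $w\notin\{1,v\}$, are then i.i.d. We use symmetrization, as in the analysis of the interval scan in [6].

Condition on the unordered pairs $\{X_{vw},X_{1w}\}$. Intervals have at most $2n^2$ nonempty traces on these values. For each trace, $N_v+N'_v$ is fixed, and $N_v-N'_v$ is a sum of at most $N_v+N'_v$ independent fair signs. By Hoeffding's inequality, (1) has probability at most $n^{-9/2}$. A union bound over traces and vertices gives $2n^{-3/2}$.

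Now suppose that $1\notin S$ and $v\in S$, and take $I$ as in (2). Put
$$\Delta=(k-1)(Q(I)-P(I)),\qquad M=2nP(I)+\Delta.$$
Then $N_v-N'_v$ has mean $\Delta$, the sum $N_v+N'_v$ has mean at most $M$, and both have variance at most $M$. Condition (2) gives $\Delta^2\ge80M\log n$ and $M\ge160\log n$. By Bernstein's inequality,
$$\mathbb P(N_v-N'_v<\Delta/2)+\mathbb P(N_v+N'_v>2M)\le e^{-\Delta^2/(10M)}+e^{-3M/8}\le2n^{-8}.$$
Outside these events (1) holds, because $\Delta/2\ge\sqrt{20M\log n}>3\sqrt{2M\log n}$. Summing over $v$ and adding $\mathbb P_1(1\in S)=k/n$ proves the theorem. $\square$

### 4.2 Proof of Corollary 3.2

Since $P\ne Q$, some half-line has $Q(I)>P(I)$. If $\kappa>1/2$, it satisfies (2) for large $n$.

If $\kappa>h$, choose $I$ with $P(I)\le1/n$ and $Q(I)\ge\omega(1/n)/2$. For a regular pair, $\omega(1/n)=n^{-h+o(1)}$. By monotonicity of $\omega$, the same holds along a subsequence for every pair. This gives (2). $\square$

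### 4.3 Proof of Theorem 3.3

Choose $\alpha>1$ and $\theta$ such that
$$\kappa<1-1/\alpha<\theta<h,\qquad\text{and put}\qquad\eta=1-1/\alpha-\kappa>0.$$
For part (b), we choose $\alpha\le2$. We do the same for part (c), where $k\le\log n$ allows us first to decrease $\kappa$ below $1/2$. By the definition of $h$, there is a constant $L$ such that $Q(C)\le L|C|^\theta$ for every interval $C$, where $|C|$ denotes length.

We will show that any fixed procedure of the stated kind violates its bound only on a set of $\sigma$ of probability at most $2e^{-3b}$. A union bound will then handle the list. All thresholds on $n$ below are uniform over the procedure and over the set $A$.

**The density of a scrambled sample.** Although $Q_\sigma$ may be singular for every $\sigma$, a sample from it has a density once we average over $\sigma$.

**Lemma 4.1.** *There is $B=B(L,\theta,\alpha)\ge1$ with the following property. Let $m,r\ge1$ be integers, and let $A$ be a set of rearrangements of probability at least $e^{-r}$. Then the mixture $\mathbb E[Q_\sigma^{\otimes m}\mid\sigma\in A]$ has a density $\rho_m$ on $[0,1]^m$, and*
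$$\int\rho_m^\alpha\le e^\alpha(Bmr)^m.$$

*Proof.* We first treat an unconditioned $\sigma$. Let $Z_1,Z_2,\dots$ be i.i.d. with law $Q$, independent of $\sigma$, and let $Z'_i=\sigma(Z_i)$. Then $Z'_1$ is uniform. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$ and the bits $\sigma_w$ at all their prefixes $w$. It determines $Z'_1,\dots,Z'_i$.

Call a dyadic interval *free* if it contains none of $Z_1,\dots,Z_i$ but its parent contains one of them. The free intervals partition $[0,1]$ up to a countable set, and there are at most $i$ of each length.

If $C$ is free, then $\mathcal F_i$ determines $\sigma(C)$. The bits of $\sigma$ that act inside $C$ remain independent and fair. Hence, given $\mathcal F_i$ and the event $Z_{i+1}\in C$, the point $Z'_{i+1}$ is uniform on $\sigma(C)$. Its conditional density $g$ given $\mathcal F_i$ therefore equals $Q(C)/|C|$ on $\sigma(C)$, and
$$\int g^\alpha=\sum_{C\text{ free}}|C|^{1-\alpha}Q(C)^\alpha\le iL^\alpha\sum_{\ell\ge1}2^{-\ell(1-\alpha(1-\theta))}\le Bi.$$
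The series converges because $1-1/\alpha<\theta$.

By Jensen's inequality, the same bound holds for the conditional density given only $Z'_1,\dots,Z'_i$. Integrating out one coordinate at a time, we find that the density $\bar\rho_m$ of $(Z'_1,\dots,Z'_m)$ satisfies
$$\int\bar\rho_m^\alpha\le(Bm)^m.\tag{4}$$

The mixture conditioned on $A$ is at most $e^r$ times the unconditioned one, so it has a density $\rho_m$. Let $\alpha'$ be the conjugate exponent of $\alpha$. For a bounded $\varphi\ge0$ on $[0,1]^m$, put $\Phi(\sigma)=\int\varphi\,dQ_\sigma^{\otimes m}$. Hölder's inequality and (4) give
$$\mathbb E\,\Phi^r=\int\varphi^{\otimes r}\bar\rho_{mr}\le\|\varphi\|_{\alpha'}^r(Bmr)^{mr/\alpha}.$$
Consequently,
$$\int\varphi\rho_m=\mathbb E[\Phi\mid A]\le(e^r\,\mathbb E\,\Phi^r)^{1/r}\le e(Bmr)^{m/\alpha}\|\varphi\|_{\alpha'}.$$
The lemma follows by duality. $\square$

**A coupling and a good event.** Fix a set $A$ of probability at least $e^{-3b}$, and take symmetric versions of the densities $\rho_m$ from Lemma 4.1 with $r=3b$.

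Draw $\sigma$ conditioned on $A$, and independently draw $S$. Given these, let $W=(W_e)_{e\in E(S)}$ be i.i.d. with law $Q_\sigma$. Let $X$ be an independent null array, and obtain $Y$ by replacing $X_e$ with $W_e$ on $E(S)$. Given $\sigma$, the array $Y$ has law $\mathbb P_\sigma$. Given only $S$, any $m$ entries of $W$ have joint density $\rho_m$.

For a small constant $c_0>0$, set
$$j=\lfloor c_0t\rfloor,\qquad D=2j^2.$$
For large $n$ we have $j\ge\max(4,c_0t/2)$, $D\le2b^2$, and $b^j\le n^{c_0}$. Let $G$ be the event that
$$\rho_{|H|}(W_H)\le n^{v(H)/\alpha}\quad\text{for all }H\subseteq E(S)\text{ with }1\le|H|\le D.$$

**Lemma 4.2.** *Let $c_0\le\eta/18$ and let $n$ be large. For every set $V$ of $v\ge2$ vertices,*
$$\sum_{H:\,V(H)=V,\ |H|\le D}\ \int\rho_{|H|}^\alpha\le n^{\eta v/2}.\tag{5}$$
*Moreover, $\mathbb P(G^c)\le2n^{-\eta}$.*

*Proof.* If the sum is nonempty, then $v\le2D$. A set $H$ in the sum has $m\le\min(D,v^2/2)\le jv$ edges, and there are at most $(4D^2)^m$ such sets for each $m$. By Lemma 4.1, these contribute at most
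$$(12e^\alpha BbD^3)^m\le b^{8m}$$
for large $n$. The whole sum is thus at most $b^{9jv}\le n^{9c_0v}$, which proves (5).

Next, $\int\rho\,\mathbf 1\{\rho>\tau\}\le\tau^{1-\alpha}\int\rho^\alpha$ for any density $\rho$. A union bound gives
$$\mathbb P(G^c)\le\sum_{v\ge2}k^vn^{-v(1-1/\alpha)}n^{\eta v/2}\le\sum_{v\ge2}n^{-\eta v/2}\le2n^{-\eta}.\qquad\square$$

**Part (a).** For arrays $x,x'$ and $J\subseteq E$, let $x^J$ be $x$ with its entries on $J$ replaced by those of $x'$. For a Boolean function $g$, put
$$\Delta_Hg(x,x')=\sum_{J\subseteq H}(-1)^{|H\setminus J|}g(x^J).$$
This is an integer, and it depends on $x'$ only through $x'_H$.

**Lemma 4.3.** *There is $\beta=\beta(d)$ with the following property. Let $g$ be computed by a circuit of depth at most $d$ and size at most $s$, where $s\ge16$. If $X,X'$ are independent null arrays, then for every $m\ge1$,*
$$\sum_{|H|=m}\mathbb P\big(\Delta_Hg(X,X')\ne0\big)\le(\log s)^{\beta m}.$$

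*Proof.* Condition on $X$ and $X'$. Identify subsets of $E$ with vectors $z\in\{0,1\}^E$, and let $F(z)=g(X^z)$. Each input gate depends on at most two bits of $z$. Hence $F$ has an ordinary Boolean circuit of depth $d+2$ and size $O(s)$. By Fact A.3,
$$\sum_{|U|\ge i}\widehat F(U)^2\le2e^{-i/u},\qquad\text{where }1\le u=O_d\big((\log s)^{d+1}\big).$$

Swapping $X_e$ and $X'_e$ on a uniformly random set $z$ preserves their joint law. For $|H|=m$, the swap turns $\Delta_Hg$ into
$$\sum_{J\subseteq H}(-1)^{|H\setminus J|}F(z\oplus J)=(-2)^m\sum_{U\supseteq H}\widehat F(U)\chi_U(z).$$
The probability that an integer-valued variable is nonzero is at most its second moment. By Parseval's identity, the sum in the lemma is therefore at most
$$4^m\,\mathbb E\sum_U\binom{|U|}m\widehat F(U)^2\le2\cdot4^m\sum_{i\ge m}\binom ime^{-i/u}\le2\cdot4^m(2u)^{m+1}.$$
The last step uses $\sum_i\binom imx^i=x^m/(1-x)^{m+1}$ and $1-e^{-1/u}\ge1/(2u)$. The resulting bound has the required form. $\square$

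Take $c_0\le\min\{\eta/18,\eta/(4\beta+2)\}$. Let $T$ have depth at most $d$ and size at most $s=n^{\eta j/4}$. Note that $\log s\le b^2$.

Replace each AND or OR gate by a chain of binary gates. The new circuit has at most $s$ gates. Each of them computes a function $g$ that has a circuit of depth at most $d$ and size at most $s$, obtained by omitting some inputs of an original gate. Thus Lemma 4.3 applies to every such $g$.

For $y\in\{0,1\}^{E(S)}$, replace $X_e$ by $W_e$ wherever $y_e=1$. The value of $g$ becomes a multilinear polynomial in $y$, in which the coefficient of $\prod_{e\in H}y_e$ is $\Delta_Hg(X,W)$. Let $\mathcal B(g,v)$ be the event that this coefficient is nonzero for some $H$ with $v(H)=v$.

If $2\le v\le2j$, then every such $H$ has $|H|\le jv\le D$. On $G$, the density of $W_H$ is at most $n^{v/\alpha}$. Also, $\mathbb P(V(H)\subseteq S)\le(k/n)^v$. Changing measure from $W_H$ to $X'_H$, we obtain
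$$\begin{aligned}\mathbb P\big(G\cap\mathcal B(g,v)\big)&\le(k/n)^vn^{v/\alpha}\sum_{H\subseteq E:\,v(H)=v}\mathbb P\big(\Delta_Hg(X,X')\ne0\big)\\&\le n^{-\eta v}\sum_{m=1}^{jv}b^{2\beta m}\le n^{-\eta v}b^{(2\beta+1)jv}\le n^{-\eta v/2}.\end{aligned}\tag{6}$$

Exclude $G^c$, the events $\mathcal B(g,v)$ for all gates $g$ and $j<v\le2j$, and the events $\mathcal B(T,v)$ for $2\le v\le j$. By Lemma 4.2 and (6), the excluded probability is at most
$$2n^{-\eta}+2sn^{-\eta j/2}+2n^{-\eta}\le6n^{-\eta}.$$

We claim that, on the remaining event, every monomial of every gate touches at most $j$ vertices. For an input gate, monomials touch at most $4\le j$ vertices. Every other gate has the form $1-g_1$, $g_1g_2$, or $g_1+g_2-g_1g_2$. If the claim holds for its inputs, then its monomials touch at most $2j$ vertices. The range $(j,2j]$ has been excluded, so the claim follows by induction.

At the output gate, the range $[2,j]$ has been excluded as well. Its polynomial is therefore constant, and $T(Y)=T(X)$. It follows that
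$$\mathbb E[R_\sigma(T)\mid\sigma\in A]\ge1-6n^{-\eta}.$$
This holds for every $A$ of probability at least $e^{-3b}$. Hence the set $\{\sigma:R_\sigma(T)<1-6n^{-\eta}\}$ has probability less than $e^{-3b}$.

**Parts (b) and (c).** Recall that now $\alpha\le2$.

**Lemma 4.4.** *Let $f$ be bounded, with $\mathbb E_0f=0$ and $\mathbb E_0f^2\le1$. Suppose that $f$ has degree at most $D$, or that $\binom k2\le D$. For large $n$ and every event $G'\subseteq G$ determined by $(\sigma,S,W)$,*
$$|\mathbb E[f(Y)\mathbf 1_{G'}]|\le n^{-\eta}.$$

*Proof.* Write $f=\sum_{H\ne\emptyset}f_H$ as in Fact A.2, and condition on $(\sigma,S,W)$. If $H\not\subseteq E(S)$, then $f_H(Y)$ has conditional mean zero, by integrating out an entry in $H\setminus E(S)$. Under either assumption, then, only sets with $|H|\le D$ contribute.

For such a set, write $v=v(H)$ and $\rho=\rho_{|H|}$. Then
$$\begin{aligned}|\mathbb E[f_H(Y)\mathbf 1_{G'}]|&\le(k/n)^v\int|f_H|\,\rho\,\mathbf 1\{\rho\le n^{v/\alpha}\}\\&\le(k/n)^v\|f_H\|_2\Big(n^{v(2-\alpha)/\alpha}\int\rho^\alpha\Big)^{1/2}.\end{aligned}$$
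Sum over $H$, and use the Cauchy–Schwarz inequality, the bound $\sum_H\|f_H\|_2^2\le1$, and (5). This gives
$$|\mathbb E[f(Y)\mathbf 1_{G'}]|^2\le\sum_{v\ge2}n^v(k/n)^{2v}n^{v(2/\alpha-1)}n^{\eta v/2}\le\sum_{v\ge2}n^{-3\eta v/2}\le n^{-2\eta}.\qquad\square$$

For part (b), let $f$ have degree at most $D$, normalized so that $\mathbb E_0f=0$ and $\operatorname{sd}_0f=1$. Put $\epsilon=4n^{-\eta/2}$, and suppose that
$$A=\{\sigma:\mathbb E_\sigma f>\epsilon(1+\operatorname{sd}_\sigma f)\}$$
has probability at least $e^{-3b}$. Use this $A$ in the coupling.

Let $A'$ be the set of $\sigma\in A$ with $\mathbb P(G^c\mid\sigma)\le4n^{-\eta}$. By Lemma 4.2 and Markov's inequality, $A'$ has probability at least $1/2$ given $A$. For $\sigma\in A'$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\mathbb E[f(Y)\mathbf 1_G\mid\sigma]&\ge\mathbb P(G\mid\sigma)\,\mathbb E_\sigma f-\sqrt{\mathbb P(G^c\mid\sigma)}\,\operatorname{sd}_\sigma f\\&\ge\tfrac12\mathbb E_\sigma f-\tfrac\epsilon2\operatorname{sd}_\sigma f\ \ge\ \tfrac\epsilon2.\end{aligned}$$
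With $G'=G\cap\{\sigma\in A'\}$, we get $\mathbb E[f(Y)\mathbf 1_{G'}]\ge n^{-\eta/2}$. This contradicts Lemma 4.4. The same argument applies to $-f$. Thus $\operatorname{sep}_\sigma(f)>4n^{-\eta/2}$ has probability at most $2e^{-3b}$.

For part (c), let $k\le2j$, so that $\binom k2\le D$. Apply Lemma 4.4 to $f=T-\mathbb E_0T$ with $G'=G$. Since $|f|\le1$, Lemma 4.2 gives $|\mathbb Ef(Y)|\le3n^{-\eta}$. As in part (a), the set $\{\sigma:R_\sigma(T)<1-3n^{-\eta}\}$ has probability less than $e^{-3b}$.

**Completing the proof.** Choose $c\le\min\{\eta c_0/8,\ c_0^2/2,\ \eta/3\}$ for the parameters used in each of the three parts. For large $n$, we then have
$$n^{ct}\le n^{\eta j/4},\qquad ct^2\le D,\qquad ct\le2j,$$
and the error terms $6n^{-\eta}$, $4n^{-\eta/2}$, and $3n^{-\eta}$ are at most $n^{-c}$. In each part, the probability that some member of the list violates the stated bound is at most $2^b\cdot2e^{-3b}\le2n^{-2}$. The Borel–Cantelli lemma finishes the proof. $\square$

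### 4.4 Proof of Proposition 3.4

Write $K=\binom k2$. Both statistics below are symmetric in all the weights. Their laws given $S$ do not depend on $S$, so we fix $S$.

*Part (a).* Choose $\epsilon>0$ with $(2+\epsilon)h<2\kappa$, and an integer $r$ with $\epsilon(r-1)>2$. Partition $[0,1]$ into dyadic cells of length $\delta\in(n^{-2-\epsilon}/2,\,n^{-2-\epsilon}]$. Let $f$ count the sets of $r$ edges whose weights lie in one cell. It has degree at most $r$.

Under either hypothesis, let $\lambda_C$ be the expected number of weights in cell $C$, and put $\Lambda=\sum_C\lambda_C^r$. Disjoint sets of edges contribute independent terms to $f$. Two overlapping sets are both counted only if their union lies in one cell. Since $\lambda_C\le\Lambda^{1/r}$,
$$\mathbb Ef\le\Lambda,\qquad\operatorname{Var}f=O\Big(\sum_{i=r}^{2r-1}\sum_C\lambda_C^i\Big)=O(\Lambda+\Lambda^{2-1/r}).$$

Under the null hypothesis, $\Lambda\le n^{2r}\delta^{r-1}\to0$. Under $\mathbb P_\sigma$,
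$$\mathbb E_\sigma f\ge\binom Kr\sum_CQ_\sigma(C)^r\to\infty,$$
because (3) and regularity give $K\max_CQ_\sigma(C)=n^{2\kappa-(2+\epsilon)h+o(1)}$. Moreover, $\lambda_C\le KQ_\sigma(C)+n^2\delta$, so $\Lambda=O(\mathbb E_\sigma f)$. Therefore $\operatorname{sd}_\sigma f=o(\mathbb E_\sigma f)$, and $\operatorname{sep}_\sigma(f)\to\infty$.

By the inequalities of Markov and Chebyshev, the test $\mathbf 1\{f\ge1\}$ has vanishing risk. It is an OR, over sets of $r$ edges, of ANDs of input gates checking that two weights share a cell.

*Part (b).* Fix a dyadic partition on which $Q$ and $P$ differ. Then $a=\sum_C(Q_\sigma(C)-P(C))^2$ is positive and does not depend on $\sigma$. Let $N_C$ count the weights in $C$, and let
$$f=\sum_C(N_C-\mathbb E_0N_C)^2.$$
Under $\mathbb P_\sigma$, we have $N_C-\mathbb E_0N_C=K(Q_\sigma(C)-P(C))+\xi_C$, where $\xi_C$ is a centered sum of at most $n^2$ independent bounded variables. Its second and fourth moments are $O(n^2)$ and $O(n^4)$. The same holds under the null hypothesis, without the shift.

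Thus $\mathbb E_\sigma f-\mathbb E_0f\ge aK^2-O(n^2)$, while both standard deviations are $O(Kn+n^2)$. The claim follows because $K/n\to\infty$. $\square$

### 4.5 Proof of Proposition 3.5

*Part (a).* For $h<1$, let the binary digits be independent, each equal to $1$ with probability $2^{-h}>1/2$. The law of large numbers shows that $Q$ is singular. The heaviest dyadic interval of length $2^{-\ell}$ has mass $2^{-h\ell}$.

For $h=1$, set the digits at square positions to zero and let the others be independent fair bits. The support has Lebesgue measure zero, and the corresponding largest mass is $2^{-\ell+\lfloor\sqrt\ell\rfloor}$. In both cases, (3) gives regularity and the stated exponent.

*Part (b).* The largest mass at level $\ell$ is $2^{-\lceil\ell/2\rceil}$, so $h=1/2$. Now put $\ell=\lfloor\log_2b\rfloor-1$. The distribution $Q_\sigma$ is carried by a union $U_\sigma$ of $2^\ell$ dyadic intervals of length $4^{-\ell}$. In particular, $P(U_\sigma)=2^{-\ell}$.

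Under $Q_\sigma$, digit $2i$ is a function of the preceding $i$ odd digits. Hence $U_\sigma$ is specified by $2+4+\dots+2^\ell\le b$ bits, which the adviser supplies.

Let $u=1+\lceil4(\log_2n)/\ell\rceil=O(t)$. Reject the null hypothesis if some $u$ vertices have all their mutual weights in $U_\sigma$. This is a depth-two circuit of size $O(u^2n^u)=n^{O(t)}$. If $k\ge u$, it always rejects under $\mathbb P_\sigma$. Its Type I error is at most
$$n^u2^{-\ell\binom u2}\le n^{-u}.\qquad\square$$

## 5 Conclusions and future work

When the distributions are known, a test can use any set on which they differ. When $P$ is uniform and $Q$ is hidden by a rearrangement, the two classes studied here do no better, at the level of exponents, than tests based on intervals. For regular pairs with $h>0$, the critical exponent is $h$ for polynomial-size circuits of bounded depth and $\min(h,1/2)$ for statistics of bounded degree. Subpolynomially many bits of side information change neither exponent.

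Three questions remain open.

1. Theorem 3.3(a) and (b) are unconditional, but they concern restricted classes, and part (b) bounds separation rather than the risk of every thresholded statistic. Does a standard hardness conjecture imply the exponent $\min(h,1/2)$ for all polynomial-time tests?
2. For irregular pairs, Corollary 3.2 matches the low-degree lower bound only along a subsequence. Which exponent governs success along the full sequence?
3. With $n^\epsilon$ bits, the construction in Proposition 3.5(b) detects cliques of constant size. For a general $Q$, how does the threshold depend on a polynomial amount of side information?

## Appendix

**Fact A.1 (Hoeffding and Bernstein).** A sum of $m$ independent fair signs exceeds $x>0$ with probability at most $e^{-x^2/(2m)}$. A sum of independent centered variables, bounded by $1$ in absolute value and with total variance at most $M$, exceeds $x$ with probability at most $\exp(-x^2/(2M+2x/3))$.

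**Fact A.2 (orthogonal decomposition; [15, Section 8.3]).** Every bounded measurable function of independent variables $(X_e)_{e\in E}$ can be written as $f=\sum_{H\subseteq E}f_H$. Here $f_H$ is bounded, depends only on $X_H$, and integrates to zero in each coordinate of $H$. The terms are orthogonal in $L^2$, and $f_\emptyset=\mathbb Ef$. If $f$ is a sum of functions of at most $D$ coordinates each, then $f_H=0$ for $|H|>D$.

**Fact A.3 (Tal [18]).** For $F:\{0,1\}^N\to\{0,1\}$, let $\chi_U(z)=(-1)^{\sum_{i\in U}z_i}$ and $\widehat F(U)=\mathbb E[F(z)\chi_U(z)]$, with $z$ uniform. For every $d$ there is a constant $K_d$ such that, if $F$ has a Boolean circuit of depth $d$ and size $s\ge2$, then for all $i\ge0$,
$$\sum_{|U|\ge i}\widehat F(U)^2\le2\exp\Big(-\frac{i}{K_d(\log s)^{d-1}}\Big).$$
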